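# Characterizing Convexity of a Function with Regular Epigraph by the Eigenvalues of Its Second-Order Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and subdifferentially continuous, with a connected and Clarke regular epigraph. Every proper lower semicontinuous convex function has these properties. We prove that such a function is convex if and only if its Fréchet second-order subdifferential has no negative eigenvalue. In particular, positive semi-definiteness of the Fréchet or the limiting second-order subdifferential characterizes convexity in this class. No prox-regularity, hypomonotonicity or convexity of the domain is assumed. As a consequence, a nonempty closed connected Clarke regular subset of $\mathbb R^n$ is convex exactly when all stationary points of its projection problem are Lipschitz stable. Examples show that connectedness, regularity, subdifferential continuity and finite dimension are all needed.

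**Keywords** Convexity · Clarke regularity · Extended-real-valued function · Second-order subdifferential · Eigenvalue

**Mathematics Subject Classifications** 49J52 · 49J53 · 26B25 · 52A20

## 1 Introduction

A $C^2$ function on $\mathbb R^n$ is convex exactly when none of its Hessians has a negative eigenvalue. Optimization needs such a test for nonsmooth functions that take the value $+\infty$, because constraints enter through indicator functions.

Chieu, Chuong, Yao and Yen [3] asked how far the Fréchet and limiting second-order subdifferentials can replace the Hessian. They showed that positive semi-definiteness (PSD) is necessary for the convexity of a proper lower semicontinuous (l.s.c.) function, but not sufficient. They proved sufficiency for $C^{1,1}$ functions, $C^1$ functions of one variable and, with the limiting construction, piecewise linear and separable piecewise $C^2$ functions. Chieu and Huy [4] treated all $C^1$ functions; see also [13]. Lipschitz continuity alone is not enough (see [4] and [15, Sect. 4]).

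The criteria that we know for general extended-real-valued functions rest on a one-sided second-order bound. This is hypomonotonicity in [5] and prox-regularity in [9, 11]; see also [14]. Phat and Rockafellar [15] use the variational modulus of convexity, a lower bound on which already entails prox-regularity. Their Theorem 3.10 assumes in addition that the function becomes convex after a quadratic is added.

We show that first-order hypotheses suffice. Consider the following conditions on a proper l.s.c. function $\varphi$ on $\mathbb R^n$:

- **(H1)** $\operatorname{epi}\varphi$ is connected;
- **(H2)** $\operatorname{epi}\varphi$ is Clarke regular at each of its points;
- **(H3)** $\varphi$ is subdifferentially continuous.

Theorem 4.9 says that $\varphi$ is convex if and only if (H1)–(H3) hold and
$$\sigma u\notin\widehat\partial^2\varphi(x,v)(u)\quad\text{for all }(x,v)\in\operatorname{gph}\widehat\partial\varphi,\ u\ne0,\ \sigma<0.\tag{1.1}$$
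Condition (1.1) tests only eigenvectors, so it asks less than PSD. As far as we know, its sufficiency is new even for $C^1$ functions when $n\ge2$.

Under (H1)–(H3) the domain may have empty interior and tangential branches, and $\varphi$ may have jumps and infinite slopes. Example 3.6 shows that PSD near a pair $(x,v)$ does not imply prox-regularity there. We therefore argue globally. We show that the epigraph is flat where its tangent cones have the largest dimension, that a flat piece is convex, and that nothing can be attached to it.

The analytic tool is Lemma 4.2. It says that under (1.1) a Polyak–Łojasiewicz inequality [17] with an arbitrary constant improves to the sharp constant. Its proof adapts a classical fact about ridge and valley lines (see [6]): where $\|\nabla f\|$ is extremal on a level set of a smooth function $f$, the gradient is an eigenvector of the Hessian. The sliding argument in Lemma 4.8 is of Tietze–Nakajima type [19].

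Section 2 fixes the definitions. Section 3 contains the necessary conditions and the examples, and Section 4 proves sufficiency. Section 5 treats strong convexity and stability, and Section 6 lists open questions.

## 2 Basic Definitions

Our general references are [12, 18]. We write $\mathbb B(x,\rho)$ for a closed ball and ri for the relative interior. For $x\in S\subset\mathbb R^d$, the contingent cone, the Fréchet normal cone and the limiting normal cone are $T(x;S)$, $\widehat N(x;S)$ and $N(x;S)$.

**Definition 2.1** A closed set $S$ is *(Clarke) regular* if $N(x;S)=\widehat N(x;S)$ for all $x\in S$.

In that case $T(x;S)$ and $N(x;S)$ are closed convex cones polar to each other, $T(\cdot\,;S)$ is inner semicontinuous on $S$, and $N(\cdot\,;S)$ has a closed graph [18, Prop. 6.6, Cors. 6.29 and 6.30].

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and l.s.c. The subdifferentials $\widehat\partial\varphi(x)$ and $\partial\varphi(x)$ consist of the vectors $v$ for which $(v,-1)$ is a Fréchet, respectively limiting, normal to $\operatorname{epi}\varphi$ at $(x,\varphi(x))$. We use two facts from [18, Thm. 8.9 and Cor. 8.10].

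- **(F1)** The points $(x,\varphi(x))$ with $\partial\varphi(x)\neq\emptyset$ are dense in $\operatorname{gph}\varphi$.
- **(F2)** If $(w,0)\in N((x,\varphi(x));\operatorname{epi}\varphi)$, there are $x_j\to x$, $v_j\in\partial\varphi(x_j)$ and $\lambda_j\downarrow0$ with $\varphi(x_j)\to\varphi(x)$ and $\lambda_jv_j\to w$.

**Definition 2.2** The *Fréchet* and *limiting second-order subdifferentials* are
$$\widehat\partial^2\varphi(x,v)(u)=\{z\mid(z,-u)\in\widehat N((x,v);\operatorname{gph}\widehat\partial\varphi)\},$$
$$\partial^2\varphi(x,v)(u)=\{z\mid(z,-u)\in N((x,v);\operatorname{gph}\partial\varphi)\}.$$
A mapping $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is *PSD* if $\langle z,u\rangle\ge0$ whenever $z\in A(u)$. A real number $\sigma$ is an *eigenvalue* of $A$ if $\sigma u\in A(u)$ for some $u\neq0$.

When $(x,v)$ is not specified, these notions refer to all pairs in the relevant graph.

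**Definition 2.3** The function $\varphi$ is *subdifferentially continuous* if $(x,v)\mapsto\varphi(x)$ is continuous on $\operatorname{gph}\partial\varphi$. It is *prox-regular* at $(\bar x,\bar v)\in\operatorname{gph}\partial\varphi$ if there are $c,\varepsilon>0$ such that
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle-c\|y-x\|^2$$
whenever $x,y\in\mathbb B(\bar x,\varepsilon)$, $v\in\partial\varphi(x)\cap\mathbb B(\bar v,\varepsilon)$ and $\varphi(x)<\varphi(\bar x)+\varepsilon$.

The next lemma is [18, Prop. 13.37], applied after restricting $\varphi$ to a small ball. The function $g$ is a Moreau envelope.

**Lemma 2.4** *Let $\varphi$ be subdifferentially continuous and prox-regular at $(\bar x,0)$. There are $\mu>0$ and a $C^{1,1}$ function $g$ near $\bar x$, with $\nabla g(\bar x)=0$, such that $\operatorname{gph}\partial\varphi$ coincides near $(\bar x,0)$ with the set of pairs $(p-\mu\nabla g(p),\nabla g(p))$.*

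We also need a special case of the viability theorem [1, Sect. 3.3].

**Lemma 2.5** *Let $S\subset\mathbb R^d$ be closed, $V$ open, and $F$ compact and convex, with $F\cap T(x;S)\ne\emptyset$ for all $x\in S\cap V$. From each point of $S\cap V$ starts a Lipschitz curve in $S$ with derivative in $F$ almost everywhere. It can be continued as long as it stays in $V$.*

## 3 Second-Order Necessary Conditions

The following statement collects known facts.

**Theorem 3.1** *A proper l.s.c. convex function on $\mathbb R^n$ satisfies (H1)–(H3), and both of its second-order subdifferentials are PSD. In particular, (1.1) holds.*

*Proof* Closed convex sets are connected and regular, and (H3) is [18, Example 13.30]. The PSD property is [3, Thm. 3.2 and Remark 3.3], which rests on [16, Thm. 2.1]. □

In each of the next three examples, $\varphi$ is nonconvex, both second-order subdifferentials are PSD, and exactly one of (H1)–(H3) fails. We write $\delta_S$ for the indicator function of $S$.

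**Example 3.2** For $\varphi=\delta_{\{-1,1\}}$ on $\mathbb R$ (compare [15, Example 3.12]), the graph of $\partial\varphi$ consists of two vertical lines. Only (H1) fails.

**Example 3.3** Let $\varphi(x)=0$ for $x\le0$ and $\varphi(x)=1-\sqrt x$ for $x>0$. The graph of $\partial\varphi=\widehat\partial\varphi$ is the disjoint union of the subdifferential graphs of two l.s.c. convex functions. Condition (H2) fails only at $(0,1)$. Thus regularity at the points of $\operatorname{gph}\varphi$ alone is not enough.

**Example 3.4** By joining arcs in general position, choose a smooth injective unit-speed curve $c:\mathbb R\to\mathbb R^3$ such that the pairs $(c(\tau),c'(\tau))$ are dense in $\mathbb R^3\times\mathbb S^2$. Put $\varphi(c(\tau))=\log(1+\tau^2)$, and $\varphi=+\infty$ off the curve. The epigraph is a connected, properly embedded smooth surface with boundary, so (H1) and (H2) hold. Moreover,
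$$\partial\varphi(c(\tau))=\{v\mid\langle v,c'(\tau)\rangle=2\tau/(1+\tau^2)\}.$$
Hence $\operatorname{gph}\partial\varphi$ is dense in $\mathbb R^6$, and all its normals are zero.

Finite dimension is also needed.

**Example 3.5** Let $S=\{1_{[0,t]}\mid0\le t\le1\}\subset L^2(0,1)$ be the crinkled arc [10]. Its normalized chords tend weakly to zero as they shrink. Every vector is therefore a Fréchet normal at every point of $S$. The nonconvex function $\delta_S$ satisfies (H1)–(H3), and its subdifferential graph is $S\times L^2(0,1)$. Both second-order subdifferentials have empty values at every $u\ne0$, so they are PSD.

The last example shows that the problem does not localize around a pair $(x,v)$.

**Example 3.6** Let $S_\pm=\{(\tau,\pm\tau^2,\tau^2)\mid\tau\in\mathbb R\}$ and $\varphi(x)=x_3+\delta_{S_+\cup S_-}(x)$. Then (H1)–(H3) hold. The graph of $\partial\varphi$ is the union of the two smooth three-dimensional manifolds
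$$x=(\tau,\pm\tau^2,\tau^2),\qquad v_1=2\tau(1-v_3\mp v_2).$$
Near the origin, their tangent vectors satisfy $\langle dx,dv\rangle=2(1-v_3\mp v_2)\,d\tau^2\ge0$. The tangent spaces are thus maximal monotone, and $\partial^2\varphi(x,v)$ is PSD for all $(x,v)$ near $(0,0)$.

By symmetry, however, the proximal mappings of $\varphi$ are not single-valued at $(p_1,0,0)$ for $p_1\ne0$. So $\varphi$ is not prox-regular at $(0,0)$, by [18, Prop. 13.37].

## 4 Second-Order Sufficient Conditions

In Sections 4.1–4.3, $\varphi$ is a proper l.s.c. function on $\mathbb R^n$ satisfying (H2), (H3) and (1.1). Put
$$C=\operatorname{epi}\varphi,\qquad G=\operatorname{gph}\partial\varphi=\operatorname{gph}\widehat\partial\varphi,\qquad e=(0,1)\in\mathbb R^n\times\mathbb R.$$
We write $T(X)$ and $N(X)$ for the tangent and normal cones to $C$ at $X=(x,r)$. Since $C+\mathbb R_+e=C$, we have
$$e\in T(x,r)\subset T(x,r')\ \text{ if }\varphi(x)\le r\le r',\qquad -e\in T(x,r)\ \text{ if }r>\varphi(x).\tag{4.1}$$
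Hence $(v,-1)\in N(x,r)$ forces $r=\varphi(x)$. Because $N$ has a closed graph, the set
$$J=\{(x,\varphi(x),v)\mid(x,v)\in G\}$$
is closed.

### 4.1 A Self-Improving Inequality

We begin with prox-regular points, where the usual passage to a Moreau envelope is available.

**Lemma 4.1** *If $\varphi$ is prox-regular at $(\bar x,\bar v)\in G$, then $\langle a,b\rangle\le0$ for all $(a,b)\in\widehat N((\bar x,\bar v);G)$.*

*Proof* Subtract a linear function so that $\bar v=0$, and take $\mu,g$ from Lemma 2.4. At almost every $p$, the map $\nabla g$ has a symmetric derivative $A$.

Suppose that $Au=-\sigma u$ with $\sigma>0$ and $u\neq0$. Then $(-\sigma u,-(1+\mu\sigma)u)$ is orthogonal to all vectors $((I-\mu A)d,Ad)$. The parametrization of $G$ is bi-Lipschitz, so this pair is a Fréchet normal to $G$, contrary to (1.1). Hence $g$ is convex near $\bar x$.

Now suppose that $\langle a,b\rangle>0$, and put $d=\mu a+b$. Then $\|d\|>\|\mu a-b\|$. Moving $p$ from $\bar x$ to $\bar x+\tau d$, with $\tau>0$ small, gives increments $(\Delta x,\Delta v)=O(\tau)$ in $G$ such that $\Delta x+\mu\Delta v=\tau d$ and $\langle\Delta x,\Delta v\rangle\ge0$. Thus $\|\Delta x-\mu\Delta v\|\le\tau\|d\|$, and
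$$2\mu(\langle a,\Delta x\rangle+\langle b,\Delta v\rangle)=\tau\|d\|^2+\langle\mu a-b,\Delta x-\mu\Delta v\rangle\ge\tau\|d\|(\|d\|-\|\mu a-b\|).$$
So $(a,b)$ is not a Fréchet normal. □

Let $y\in\mathbb R^n$ and $\alpha\in\mathbb R$, and let $\theta\in C^2(\mathbb R)$ be convex with $\theta'>0$. On $G$ define
$$E=\theta(\varphi(x))+\tfrac12\|x-y\|^2-\alpha,\qquad q=x-y+\theta'(\varphi(x))v.$$
The vector $q$ plays the role of the gradient of $E$. For a compact set $Q\subset\mathbb R^{n+1}$, let
$$G_Q=\{(x,v)\in G\mid(x,\varphi(x))\in Q\}.$$

**Lemma 4.2** *Let $\kappa,\beta>0$. Suppose that $E\le\kappa\|q\|^2$ on $G_Q$, and that $E\ge\beta$ at the points of $G_Q$ with $(x,\varphi(x))$ on the boundary of $Q$. Suppose also that $\theta$ is linear, or that $\varphi$ is prox-regular at every point of $G_Q$. Then*
$$E\le\tfrac12\|q\|^2\quad\text{at every point of }G_Q\text{ where }E\le\beta/(4\kappa).$$

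*Proof* Suppose that at some point of $G_Q$ the values $E_0,q_0$ satisfy $\frac12\|q_0\|^2<E_0\le\beta/(4\kappa)$. Choose $\gamma\in C^1(\mathbb R)$ with
$$0<\gamma'<1,\qquad\gamma(0)=0,\qquad\gamma(E_0)>\tfrac12\|q_0\|^2,\qquad\gamma<2E_0.$$
The function $\Psi=\gamma(E)-\frac12\|q\|^2$ is a $C^1$ function of $(x,r,v)$ evaluated at $r=\varphi(x)$. On $G_Q$ it tends to $-\infty$ as $\|v\|\to\infty$. Since $J$ is closed, $\Psi$ attains a positive maximum over $G_Q$ at some $(x,v)$.

At this point $E>0$, so $q\neq0$. Also $\|q\|^2<4E_0$, so $E<\beta$ and $(x,\varphi(x))\in\operatorname{int}Q$. By (H3), $(x,v)$ is a local maximizer of $\Psi$ on $G$.

As $(x',v')\to(x,v)$ in $G$, we have
$$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle+o(\|x'-x\|).\tag{4.2}$$
If $\theta$ is linear, then $\Psi$ is increasing in $r$. If $\varphi$ is prox-regular at $(x,v)$, the prox-regularity inequality at $(x',v')$ turns (4.2) into an equality. In both cases, local maximality shows that $(a,b)=(\Psi_x+\Psi_rv,\Psi_v)$ is a Fréchet normal to $G$ at $(x,v)$. Explicitly,
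$$a=-(1-\gamma')q-\theta''\langle q,v\rangle v,\qquad b=-\theta'q.$$
If $\theta$ is linear, this gives the negative eigenvalue $-(1-\gamma')/\theta'$, contrary to (1.1). In the other case, $\langle a,b\rangle>0$ contradicts Lemma 4.1. □

If $\theta(r)=\lambda r$ near $\varphi(x)$, the conclusion $E\le\frac12\|q\|^2$ reads
$$\varphi(x)+\langle v,y-x\rangle\le\frac\alpha\lambda+\frac\lambda2\|v\|^2.\tag{4.3}$$

**Lemma 4.3** *Let $D=\{x\in\mathbb B(y,\rho)\mid\varphi(x)\le t\}$ contain $y$. Suppose that $\varphi<t$ on $D$, that $\varphi|_D$ is continuous at $y$, and that for some $M>0$*
$$\|x-y\|\le2\|x-y+\lambda v\|+2\lambda M\quad\text{for all }x\in D,\ v\in\partial\varphi(x),\ \lambda>0.\tag{4.4}$$
*Then $\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle$ for all $x\in D\cap\mathbb B(y,\rho/10)$ and $v\in\partial\varphi(x)$.*

*Proof* Take $Q=\mathbb B(y,\rho)\times[t_0,t]$ with $t_0<\min_D\varphi$. Fix $\varepsilon>0$, and put
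$$\theta(r)=\lambda r,\qquad\alpha=\lambda(\varphi(y)+\varepsilon)+8\lambda^2M^2.$$
For small $\lambda$, continuity at $y$ and boundedness give $\lambda(\varphi(x)-\varphi(y)-\varepsilon)\le\frac12\|x-y\|^2$ on $D$. By (4.4),
$$E\le\|x-y\|^2-8\lambda^2M^2\le8\|q\|^2\quad\text{on }G_Q.$$
For small $\lambda$ we also have $E\ge\rho^2/4$ when $\|x-y\|=\rho$, and $E\le\rho^2/128$ when $\|x-y\|\le\rho/10$. Lemma 4.2 gives (4.3) at the latter points. Let $\lambda\downarrow0$ and then $\varepsilon\downarrow0$. □

### 4.2 Tangent Cones of the Largest Dimension

**Lemma 4.4** *Let $\bar X\in C$, and let $\pi$ be the orthogonal projection onto $\operatorname{span}T(\bar X)$. Let $K$ be a closed cone with $K\setminus\{0\}\subset\operatorname{ri}T(\bar X)$. For all small $\rho>0$:*

(i) *if $X\in C\cap\mathbb B(\bar X,4\rho)$, then $K\setminus\{0\}$ lies in the interior of $\pi T(X)$ relative to $\operatorname{span}T(\bar X)$;*

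(ii) *if $X\in C\cap\mathbb B(\bar X,\rho)$, $H\in K$ and $\|H\|\le\rho$, there is a Lipschitz curve $X(\cdot):[0,1]\to C$ starting at $X$, with $\pi X'=H$ and $\|X'\|\le2\|H\|$ almost everywhere.*

*Proof* Each unit vector of $K$ is interior to a full-dimensional simplex of $\operatorname{span}T(\bar X)$ whose vertices lie in $T(\bar X)$ and have norm less than $2$. By compactness, finitely many simplices suffice. For $X$ near $\bar X$, inner semicontinuity lets us approximate all their vertices by vectors of $T(X)$.

Since $T(X)$ is convex, this proves (i). It also shows that $T(X)$ meets $F=\{H'\mid\pi H'=H,\ \|H'\|\le2\|H\|\}$ for every $H\in K$. Lemma 2.5 now gives (ii). □

By (4.1), $\operatorname{span}T(X)=L(X)\times\mathbb R$ for a subspace $L(X)\subset\mathbb R^n$. Write $L(x)=L(x,\varphi(x))$, and define
$$k=\max_{X\in C}\dim L(X),\qquad U=\{X\in C\mid\dim L(X)=k\},$$
$$C^\circ=\{X\in U\mid T(X)=L(X)\times\mathbb R\}.$$
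Inner semicontinuity of $T$ shows that $U$ is open in $C$ and that $L$ is continuous on $U$. A point $X\in U$ lies in $C^\circ$ exactly when $N(X)$ contains no unit vector of $L(X)\times\mathbb R$. Hence $C^\circ$ is open in $C$ as well. All normals at points of $C^\circ$ are orthogonal to $e$, so (F1) gives
$$C^\circ\cap\operatorname{cl}(\operatorname{gph}\varphi)=\emptyset.\tag{4.5}$$

Call $x\in\operatorname{dom}\varphi$ *good* if the projection of $T(x,\varphi(x))$ to $\mathbb R^n$ is a subspace of dimension $k$. Equivalently, $(x,\varphi(x))\in U$ and there is no normal $(w,0)$ at this point with $w\in L(x)\setminus\{0\}$.

If $x$ is good, then $(x,r)\in C^\circ$ for all $r>\varphi(x)$, by (4.1). Moreover, $(x,\varphi(x))\notin C^\circ$ has a nonzero normal in $L(x)\times\mathbb R$, and therefore $\partial\varphi(x)\neq\emptyset$.

**Lemma 4.5** *Let $\bar x$ be good and $t>\varphi(\bar x)$. Near $\bar x$, the set $D=\{\varphi\le t\}$ coincides with $\bar x+L(\bar x)$, and $\varphi$ is convex on it.*

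*Proof* By (4.5) and lower semicontinuity, $\varphi|_D$ is continuous at every good point of $D$. Let $P_x$ be the orthogonal projection onto $L(x)$. There are $\rho,M>0$ such that every $x\in D\cap\mathbb B(\bar x,\rho)$ is good and satisfies
$$\varphi(x)<t,\qquad\|P_xv\|\le M\ \ (v\in\partial\varphi(x)),\qquad\|P_x(x-\bar x)\|\ge\tfrac12\|x-\bar x\|.$$
Indeed, $(P_xv,-1)$ is a normal whenever $(v,-1)$ is. If goodness or the bound on $P_xv$ failed along a sequence tending to $\bar x$, normalized normals would converge to a normal $(w,0)$ at $(\bar x,\varphi(\bar x))$ with $w\in L(\bar x)\setminus\{0\}$. The last inequality follows from the continuity of $L$ and from
$$T(\bar x;D)\subset L(\bar x),\tag{4.6}$$
which holds because $D\times\{t\}\subset C$.

These estimates give (4.4) with $y=\bar x$. By Lemma 4.3,
$$\varphi(\bar x)\ge\varphi(x)+\langle v,\bar x-x\rangle\quad\text{for }x\in D\text{ near }\bar x,\ v\in\partial\varphi(x).$$
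The set $\partial\varphi(x)$ is nonempty and invariant under translations by $L(x)^\perp$. Hence $\bar x-x\in L(x)$ for these $x$.

Fix $x\in D$ close to $\bar x$. Lemma 4.4 at $(\bar x,t)\in C^\circ$ gives a curve $x(\tau)\in D$ from $x$ with
$$P_{\bar x}(x(\tau)-\bar x)=(1-\tau)P_{\bar x}(x-\bar x),\qquad0\le\tau\le1.$$
For almost every $\tau$, both $x'(\tau)$ and $\bar x-x(\tau)$ belong to $L(x(\tau))$, on which $P_{\bar x}$ is injective. Thus $(1-\tau)x'(\tau)=\bar x-x(\tau)$, and the curve is the segment from $x$ to $\bar x$. By (4.6), $x\in\bar x+L(\bar x)$.

Applying Lemma 4.4 with initial point $(\bar x,t)$, we now see that $D$ contains a relative neighborhood of $\bar x$ in $\bar x+L(\bar x)$.

Since $D$ is flat near $\bar x$, Lemma 4.3 applies with one common radius to all $y\in D$ near $\bar x$. The subgradient inequality therefore holds for all pairs of points in a small relative ball. Each of these points has a subgradient, so $\varphi$ is convex there. □

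**Lemma 4.6** *If $(x_0,t)\in C^\circ$, then $x_0$ is good.*

*Proof* Choose $\rho>0$ such that $D=\{x\in\mathbb B(x_0,\rho)\mid\varphi(x)\le t\}$ satisfies $D\times\{t\}\subset C^\circ$. Consider the compact set
$$Z=\{(x,r)\mid x\in D,\ \varphi(x)\le r\le t,\ (w,0)\in N(x,r)\text{ for some unit }w\in L(x,t)\}.$$
Let $x\in D$, $\varphi(x)\le r\le t$ and $(x,r)\notin Z$. The projection of $T(x,r)$ to $\mathbb R^n$ is a convex cone in $L(x,t)$ whose polar in that space is trivial, so it equals $L(x,t)$. Thus $x$ is good if $r=\varphi(x)$, and $(x,r)\in C^\circ$ if $r>\varphi(x)$.

Suppose that $x_0$ is not good. Then $(x_0,\varphi(x_0))\in Z$. For large $c$, the function $r-c\|x-x_0\|^2$ attains its maximum on $Z$ at a point $(\bar x,\bar r)$ with $\|\bar x-x_0\|<\rho$. Let $w$ be a unit vector associated with this point. By maximality,
$$r\le\bar r+2c\rho\|x-\bar x\|\quad\text{for all }(x,r)\in Z.\tag{4.7}$$

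Let $P$ be the orthogonal projection onto $L(\bar x,t)$. Lemma 4.4 at $(\bar x,t)$ gives a curve $x(\tau)\in D$, defined for small $\tau\ge0$, with
$$P(x(\tau)-\bar x)=\tau w,\qquad\|x(\tau)-\bar x\|\le2\tau.$$
Put $f(\tau)=\varphi(x(\tau))$. Then
$$(f(\tau)-\bar r)/\tau\to+\infty\quad\text{as }\tau\downarrow0.\tag{4.8}$$
Otherwise $T(\bar x,\bar r)$ would contain a vector $(h,M)$ with $\langle w,h\rangle=1$, which is impossible because $(w,0)$ is a normal.

By (4.7) and (4.8), $x(\tau)$ is good for all small $\tau>0$. Also $f(\tau)<t$ by (4.5). According to Lemma 4.5, near each such $\tau$ the curve stays in an affine space on which $P$ is injective and $\varphi$ is locally convex. Hence $x(\cdot)$ is affine and $f$ is convex on some interval $(0,\tau_0)$.

The limit $r_0=f(0+)\le t$ therefore exists, and convexity together with (4.8) gives $r_0>\bar r$. By (4.7), $(\bar x,r_0)\notin Z$, so $(\bar x,r_0)\in C^\circ$. But this point is a limit of points of $\operatorname{gph}\varphi$, contrary to (4.5). □

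Lemmas 4.5 and 4.6 show that $C$ coincides with an affine space of dimension $k+1$ near every point of $C^\circ$. Each connected component $W$ of $C^\circ$ is thus open in $C$ and has the form
$$W=\{(x,r)\mid x\in O,\ r>\varphi(x)\}.\tag{4.9}$$
Here $O$ is a connected, relatively open subset of a $k$-dimensional affine space, and $\varphi$ is finite and locally convex on $O$.

**Lemma 4.7** *Let $\bar X\in U$, and let $K$ be a closed cone with $K\setminus\{0\}\subset\operatorname{ri}T(\bar X)$. There are $\rho>0$ and a component $W\subset\bar X+\operatorname{span}T(\bar X)$ of $C^\circ$ such that every $X\in C\cap\mathbb B(\bar X,\rho)$ satisfies*
$$X\in\operatorname{cl}W,\qquad X+H\in W\quad\text{for all }H\in K\text{ with }0<\|H\|\le\rho.$$

*Proof* Put $\Lambda=\operatorname{span}T(\bar X)$. Choose a closed cone $K'$ with $K'\setminus\{0\}\subset\operatorname{ri}T(\bar X)$ whose interior in $\Lambda$ is nonempty and contains $K\setminus\{0\}$. Apply Lemma 4.4 to $K'$. Take its radius $\rho_0$ so small that each $X\in C\cap\mathbb B(\bar X,4\rho_0)$ lies in $U$, and $\pi:\operatorname{span}T(X)\to\Lambda$ has an inverse of norm at most $2$. For such $X$, Lemma 4.4(i) and convexity give
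$$\pi T(X)\cap(-K')\ne\{0\}\ \Longrightarrow\ \pi T(X)=\Lambda\ \Longrightarrow\ X\in C^\circ.\tag{4.10}$$

Along a curve from Lemma 4.4(ii), the vector $-X'(\tau)$ is tangent to $C$ for almost every $\tau$. By (4.10), $C^\circ$ is dense in $C$ near $\bar X$.

For $X\in C^\circ\cap\mathbb B(\bar X,\rho_0)$, we claim that
$$\Gamma_X=\{X+H\mid H\in T(X),\ \pi H\in K',\ \|\pi H\|\le\rho_0\}\subset C^\circ.$$
Indeed, the set of $\tau\in[0,1]$ with $[X,X+\tau H]\subset C^\circ$ is open because $C^\circ$ is locally affine. It is closed by (4.10), since $-H$ is tangent to $C$ at the endpoint of such a segment.

Let $X_j\in C^\circ$ be any sequence tending to $\bar X$. The sets $\Gamma_{X_j}$ converge to $\bar X+(K'\cap\mathbb B(0,\rho_0))$, which therefore lies in $C$. Fix a point $Y$ interior to this set in $\bar X+\Lambda$. Then $Y\in C^\circ$, and its component $W$ lies in $\bar X+\Lambda$.

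For large $j$, the connected set $\Gamma_{X_j}$ meets $W$, so $X_j\in W$. Hence all points of $C^\circ$ near $\bar X$ belong to $W$. By density, all points of $C$ near $\bar X$ belong to $\operatorname{cl}W$.

Near $\bar X$, the curves in Lemma 4.4(ii) are now segments. Thus $X+H\in C$ for $X\in C$ near $\bar X$ and small $H\in K'$. If $H\in K\setminus\{0\}$, this point is interior to $C$ in $\bar X+\Lambda$. It then lies in $C^\circ$, and hence in $W$. □

### 4.3 Convexity of a Flat Piece

Condition (1.1) gives no direct information about the vertical part of the boundary of $C$. We reach that part by applying Lemma 4.2 twice.

**Lemma 4.8** *For every component $W$ of $C^\circ$, the set $O$ in (4.9) is convex.*

*Proof* Let $L$ be the direction space of the affine hull of $O$, and suppose that $O$ is not convex.

*Step 1: a touching point.* In this step, balls and interiors of subsets of $\mathbb R^n$ are taken in the affine hull of $O$. Choose $a,c\in O$ with $[a,c]\not\subset O$, and a path in $O$ from $a$ to $c$. Take $\varepsilon>0$ such that the closed $\varepsilon$-balls centered on the path lie in $O$. Let $b$ be the first point of the path for which
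$$R=[a,b]+\mathbb B(0,\varepsilon)\not\subset O.$$
The interior of $R$ and the two end balls lie in $O$. Hence there is a unit vector $w\in L$, orthogonal to $b-a$, such that $[a+\varepsilon w,b+\varepsilon w]\not\subset O$. Translate so that the first point of this segment outside $O$ is $0$.

On $\operatorname{int}R$, the function $\varphi$ is convex and bounded above by its maximum on the end balls. Let $g$ be its l.s.c. convex extension from $\operatorname{int}R$ to $R$. Then $\operatorname{epi}g\subset\operatorname{cl}W$. Add a constant so that $g(0)=0$, and fix $s_0$ with $g\le s_0-1$ on $R$.

The points of the segment that precede $0$ lie in $O$, where $\varphi$ is continuous. Moving them slightly in the direction $w$ gives
$$\text{points }y\text{ arbitrarily near }0\text{ with }\varphi(y)\le s_0\text{ and }\langle w,y\rangle>0.\tag{4.11}$$
We shall contradict this.

Put
$$K_1=\{h\in L\mid\langle w,h\rangle\ge\tfrac34\|h\|\},\qquad K_2=\{h\in L\mid\langle w,h\rangle\ge\tfrac12\|h\|\}.$$
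Since $R$ contains $\mathbb B(-\varepsilon w,\varepsilon)$, we have $(0,0)\in U$ and $L(0,0)=L$. For large $M_0$, the cone
$$K=\{(-h,M_0\|h\|)\mid h\in K_2\}$$
satisfies $K\setminus\{0\}\subset\operatorname{ri}T(0,0)$.

If $\varphi(0)<0$, we could apply Lemma 4.7 at $(0,0)$ to $X=(0,-\eta)$ with $\eta>0$ small. This would give $g(-\tau w)\le-\eta+M_0\tau$ for small $\tau>0$, contradicting the lower semicontinuity of $g$. So $\varphi(0)=0$.

The projection of $T(0,0)$ to $L$ contains $\{h\in L\mid\langle w,h\rangle<0\}$. It is not all of $L$, for otherwise $(0,1)\in C^\circ\cap\operatorname{cl}W=W$ and $0\in O$. Therefore
$$N(0,0)\cap(L\times\{0\})=\mathbb R_+(w,0).\tag{4.12}$$

*Step 2: first-order information up to a given height.* Fix any $s>0$. We claim that there are $M\ge1$ and $0<\rho\le1/(8M)$ such that $\varphi>-1$ on $\mathbb B(0,\rho)$, and such that the following hold whenever $\|x\|\le\rho$ and $\varphi(x)\le s+2$.

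- **(P1)** We have $x\in L$. For $h\in K_2$ with $\|h\|\le8\rho$, the function $\varphi$ is convex on $[x-h,x]$, and $\varphi(x-h)\le\varphi(x)+M\|h\|$.
- **(P2)** For $v\in\partial\varphi(x)$, its orthogonal projection $v_L$ onto $L$ either lies in $K_1$, or else $\|v_L\|\le M$ and $\varphi(x)\le s$.

By (4.1), Lemma 4.7 applies with the cone $K$ at every point of the compact segment $\{0\}\times[0,s+2]$. The segment lies in $\operatorname{cl}W$, so the component obtained is always $W$.

For small $\rho$, the points $(x,\varphi(x))$ under consideration are close to this segment. A finite covering therefore gives $x\in L$, $x-h\in O$ for $h\neq0$, and the upper bound in (P1). Local convexity on $O$ gives convexity on $[x-h,x)$. The upper bound and lower semicontinuity extend it to $x$.

Near the segment, $C\subset L\times\mathbb R$, so $v_L\in\partial\varphi(x)$. If $x\to0$ and $\|v_L\|\to\infty$ while $\varphi(x)\le s+2$, then (4.1) and (4.12) give $v_L/\|v_L\|\to w$. Thus $\|v_L\|>M$ implies $v_L\in K_1$, for large $M$ and small $\rho$. With $M$ fixed, closedness of $J$ excludes $\|v_L\|\le M$ together with $s<\varphi(x)\le s+2$ for $x$ near $0$. This proves (P2).

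Both properties persist when $\rho$ is decreased.

*Step 3: an inequality with a large constant.* Put $Q=\mathbb B(0,\rho)\times[-1,s+2]$. Let $\|y\|\le\rho/2$ and $\varphi(y)\le s$. Let $\theta\in C^2(\mathbb R)$ be convex, with $\theta(r)=\lambda r$ for $r\le s+1$, where $\lambda>0$. We claim that, with $\kappa=450M^2$,
$$\Delta:=\theta(\varphi(x))+\tfrac12\|x-y\|^2-\lambda\varphi(y)\le\kappa(\|q\|^2+\lambda^2)\quad\text{on }G_Q.\tag{4.13}$$

Write $h=y-x\in L$, $\xi=\theta'(\varphi(x))v_L$ and $\delta=\|q\|+\lambda M$. Then $\|\xi-h\|\le\|q\|$, and (P2) gives $\operatorname{dist}(h,K_1)\le\delta$.

Suppose first that $\|h\|\ge7\delta$. Then $\langle w,h\rangle\ge\frac34(\|h\|-\delta)-\delta\ge\frac12\|h\|$, so $h\in K_2$. By (P1) at $y$, the function $\varphi$ is convex on $[x,y]$. Since $v\in\widehat\partial\varphi(x)$ and $\theta$ is convex and increasing,
$$\lambda\varphi(y)\ge\theta(\varphi(x))+\langle\xi,h\rangle.$$
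Hence $\Delta\le\frac12\|h\|^2-\langle\xi,h\rangle\le\frac12\|q\|^2$.

Suppose next that $\|h\|<7\delta$, and put $z=x-3\|h\|w$. Both $x-z$ and $y-z$ lie in $K_2$ and have norm at most $4\|h\|\le8\rho$. By (P1) at $y$,
$$\varphi(z)\le\varphi(y)+4M\|h\|\le s+1.$$
By (P1) at $x$ and the argument of the first case,
$$\theta(\varphi(x))\le\lambda\varphi(z)+3\|h\|\|\xi\|.$$
Since $\|\xi\|\le8\delta$, we obtain $\Delta\le(28+168+25)\delta^2$. This proves (4.13).

Take $\alpha=\lambda\varphi(y)+\kappa\lambda^2$. Then $E\le\kappa\|q\|^2$ on $G_Q$. For all small $\lambda$, independently of $y$, the points of $G_Q$ also satisfy
$$E\ge\rho^2/16\ \text{ if }\|x\|=\rho,\qquad E\ge\theta(s+2)-\lambda(s+1)\ \text{ if }\varphi(x)=s+2.\tag{4.14}$$
When $\varphi(x)\le s$, inequality (4.3) becomes
$$\varphi(x)+\langle v,y-x\rangle\le\varphi(y)+\lambda\big(\kappa+\tfrac12\|v\|^2\big).\tag{4.15}$$

*Step 4: prox-regularity.* Fix $(x_*,v_*)\in G$ with $\|x_*\|<\rho/2$ and $\varphi(x_*)<s$. Let $(x,v)\in G$ be close to $(x_*,v_*)$, and let $y\neq x$ be close to $x_*$. By (H3) and lower semicontinuity,
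$$\varphi(x)-\varphi(y)\le1/(8\kappa).$$

If $\varphi(y)>s$, the subgradient inequality holds because $\varphi(x)+\langle v,y-x\rangle$ is close to $\varphi(x_*)$. Otherwise take $\theta(r)=\lambda r$ with $\lambda=4\kappa\|x-y\|^2$. By (4.14), Lemma 4.2 applies with $\beta=\lambda$, and at $(x,v)$ we have $E\le\lambda/(4\kappa)$. So (4.15) holds, which proves prox-regularity at $(x_*,v_*)$.

The number $s$ was arbitrary. Thus, for each height, $\varphi$ is prox-regular at all $(x,v)\in G$ with $\varphi(x)$ below that height and $x$ sufficiently near $0$.

*Step 5: the contradiction.* Take $s=s_0$. By Step 4, used with the height $s_0+3$, we can decrease $\rho$ so that $\varphi$ is prox-regular throughout $G_Q$. Now choose
$$\theta(r)=\lambda r+\max\{r-s-1,0\}^3.$$
By (4.14), Lemma 4.2 applies with $\beta=\rho^2/16$, which no longer depends on $\lambda$.

If $\|x-y\|^2\le\beta/(4\kappa)$ and $\varphi(x)\le s$, then $E\le\beta/(4\kappa)$ for small $\lambda$. Letting $\lambda\downarrow0$ in (4.15), we obtain
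$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle$$
for all $x,y$ near $0$ with $\varphi(x),\varphi(y)\le s_0$, and for all $v\in\partial\varphi(x)$.

Insert the sequence $(x_j,v_j)$ provided by (4.12) and (F2), multiply by $\lambda_j$, and pass to the limit. This gives $\langle w,y\rangle\le0$ for all such $y$, contrary to (4.11). □

### 4.4 Lower Semicontinuous Functions and Closed Sets

**Theorem 4.9** *For a proper l.s.c. function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the following are equivalent:*

(a) *$\varphi$ is convex;*

(b) *(H1)–(H3) hold and $\partial^2\varphi$ is PSD;*

(c) *(H1)–(H3) hold and $\widehat\partial^2\varphi$ is PSD;*

(d) *(H1)–(H3) hold and $\widehat\partial^2\varphi$ has no negative eigenvalue.*

*Proof* Theorem 3.1 gives (a)⇒(b). Under (H2) the two first-order subdifferentials coincide, so (b)⇒(c)⇒(d).

Assume (d). Since $U\neq\emptyset$, Lemma 4.7 provides a component $W$ of $C^\circ$. By Lemma 4.8, its projection $O$ is convex. The locally convex function $\varphi|_O$ is then convex, and so is $W$.

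Let $\bar X\in\operatorname{cl}W$. Convexity gives $W-\bar X\subset T(\bar X)$, so $\bar X\in U$. By Lemma 4.7, a neighborhood of $\bar X$ in $C$ lies in the closure of a single component of $C^\circ$. That neighborhood meets $W$, so the component is $W$.

Thus $\operatorname{cl}W$ is open and closed in $C$. By (H1), $C=\operatorname{cl}W$, which is convex. □

**Corollary 4.10** *Let $S\subset\mathbb R^n$ be nonempty, closed, connected and regular. Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz with $\partial f=\widehat\partial f$. Then $\widehat\partial^2(f+\delta_S)$ has no negative eigenvalue if and only if $S$ is convex and $f$ is convex on $S$.*

*Proof* The set $\operatorname{epi}f$ is regular and has no nonzero normal orthogonal to $e$. Its intersection with $S\times\mathbb R$ is therefore regular [18, Thm. 6.42]. Continuity of $f$ and connectedness of $S$ give (H1) and (H3). Apply Theorem 4.9. □

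The case $f=0$ is a curvature test for sets. The case $S=\mathbb R^n$ includes all $C^1$ functions.

### 4.5 Semismooth Functions

The piecewise linear functions considered in [3] need not be regular. For them, Section 4.1 still gives an eigenvalue test, now in terms of the limiting construction.

**Theorem 4.11** *Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and suppose that at every $x$*
$$\sup_{v'\in\partial\varphi(x')}|\varphi(x')-\varphi(x)-\langle v',x'-x\rangle|=o(\|x'-x\|).\tag{4.16}$$
*Then $\varphi$ is convex if and only if $\partial^2\varphi$ has no negative eigenvalue.*

*Proof* Necessity is Theorem 3.1. For sufficiency, take $G=\operatorname{gph}\partial\varphi$. For linear $\theta$, the proof of Lemma 4.2 uses only closedness of $J$, (H3), inequality (4.2), and the absence of Fréchet normals $(\sigma u,-u)$ to $G$ with $\sigma<0$ and $u\neq0$. The first two follow from continuity, the third from (4.16), and the last from the hypothesis.

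So Lemma 4.3 remains valid. Apply it with arbitrary $y$ and $\rho$, with $t>\max_{\mathbb B(y,\rho)}\varphi$, and with $M$ a bound for the subgradients on this ball. The subgradient inequality follows for all pairs of points. Since $\partial\varphi$ has nonempty values, $\varphi$ is convex. □

Condition (4.16) holds for all locally Lipschitz semialgebraic functions [2].

## 5 Characterizations of Strong Convexity and Stability

**Theorem 5.1** *Let $\varphi$ be a proper l.s.c. function on $\mathbb R^n$ satisfying (H1)–(H3), and let $\sigma\in\mathbb R$. The following are equivalent:*

(a) *$\varphi-\frac\sigma2\|\cdot\|^2$ is convex;*

(b) *$\langle z,u\rangle\ge\sigma\|u\|^2$ whenever $(x,v)\in\operatorname{gph}\partial\varphi$ and $z\in\partial^2\varphi(x,v)(u)$;*

(c) *every eigenvalue of $\widehat\partial^2\varphi$ is at least $\sigma$.*

*Proof* Subtracting $\frac\sigma2\|\cdot\|^2$ transforms the epigraph by a smooth diffeomorphism, and the subdifferential graph by $(x,v)\mapsto(x,v-\sigma x)$. This preserves (H1)–(H3) and subtracts $\sigma u$ from both second-order subdifferentials. Apply Theorem 4.9. □

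For $\sigma>0$ this characterizes strong convexity. It also gives a global Rayleigh principle under (H1)–(H3): the infimum of the eigenvalues of $\widehat\partial^2\varphi$ equals the infimum of the quotients $\langle z,u\rangle/\|u\|^2$ in (b), both taken over the whole subdifferential graph.

For $\lambda>0$, let
$$\Sigma_\lambda(p)=\{x\mid p\in x+\lambda\partial\varphi(x)\}$$
be the set of stationary points of the proximal problem. Call $\Sigma_\lambda$ *Lipschitz stable* if, for every $p$ and every $x\in\Sigma_\lambda(p)$,
$$\operatorname{dist}(x,\Sigma_\lambda(p'))=O(\|p'-p\|)\quad\text{as }p'\to p.$$
This follows from metric regularity of $I+\lambda\partial\varphi$ at every point of its graph. It requires neither uniqueness of the stationary point nor a uniform constant.

**Theorem 5.2** *A proper l.s.c. function on $\mathbb R^n$ satisfying (H1)–(H3) is convex if and only if $\Sigma_\lambda$ is Lipschitz stable for every $\lambda>0$. In particular, a nonempty closed connected regular set $S\subset\mathbb R^n$ is convex if and only if the mapping*
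$$p\mapsto\{x\in S\mid p-x\in N(x;S)\}$$
*is Lipschitz stable.*

*Proof* If $\varphi$ is convex, $\Sigma_\lambda$ is its proximal mapping, which is everywhere defined and nonexpansive.

Conversely, suppose that $-u/\lambda\in\widehat\partial^2\varphi(x,v)(u)$ with $u\neq0$ and $\lambda>0$. Increments in $\operatorname{gph}\partial\varphi$ from $(x,v)$ then satisfy
$$-\langle u,\Delta x+\lambda\Delta v\rangle\le o(\|\Delta x\|+\|\Delta v\|).$$
Lipschitz stability provides increments of size $O(\tau)$ with $\Delta x+\lambda\Delta v=-\tau u$ as $\tau\downarrow0$, a contradiction. Hence (1.1) holds, and Theorem 4.9 applies. For $\varphi=\delta_S$, the mapping $\Sigma_\lambda$ does not depend on $\lambda$. □

In this class, therefore, stability of all stationary points for all $\lambda$ forces their uniqueness. Local results relating metric regularity to uniqueness are known under polyhedrality [7], and under prox-regularity together with PSD [8]. For sets, Theorem 5.2 is a counterpart of the Bunt–Motzkin theorem [19], with stability of stationary points in place of uniqueness of nearest points.

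## 6 Open Questions

The results above leave the following questions unanswered.

1. Under (H2) and (H3), suppose that $\widehat\partial^2\varphi$ has no negative eigenvalue near one pair $(\bar x,\bar v)$. Must it be PSD near that pair? By Example 3.6, prox-regularity cannot be expected.
2. Which compactness or uniformity condition, satisfied by all l.s.c. convex functions, is the weakest that restores the equivalence of (a) and (c) in Theorem 4.9 on Hilbert spaces? It must exclude Example 3.5.
3. Is there a first-order hypothesis that includes both (H2) and (4.16), and under which the eigenvalue test holds for extended-real-valued functions?
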